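# The Price of Bitwise Agreement in Communication-Optimal Exact Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact consensus algorithm CECA, on which DSGD-CECA is built, averages the vectors of $n$ agents in the optimal $\lceil\log_2 n\rceil$ rounds with one vector per message. It covers every $n$ in the 2-port model and every even $n$ in the 1-port model. However, its agents add the inputs in different orders, so in floating-point arithmetic they can finish with different vectors. We determine exactly when this can be repaired. Let $N=2^{\lceil\log_2 n\rceil}>n$, let $\rho=N/(N-n)$, and let $g$ be the largest power of 2 dividing $n$. All agents can evaluate the same expression in $\lceil\log_2 n\rceil$ rounds if and only if $\rho\le\max\{4,2g\}$ in the 2-port model, and if and only if $n$ is even and $\rho\le\max\{4,g\}$ in the 1-port model. Asymptotically, these conditions hold for $7/12$ and $7/24$ of the sizes between consecutive powers of 2. The other sizes need exactly one more round. For odd $n$, avoiding that round in the 2-port model costs $\Theta(\log\rho)$ vectors per message. For $n=N-1$, every round-optimal algorithm with single-vector messages produces at least $n/5$ different results.

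## 1 Introduction

Distributed training repeatedly averages vectors held by $n$ agents. If an agent receives one message per round, this takes at least $\tau=\lceil\log_2 n\rceil$ rounds. Recursive doubling attains the bound when $n$ is a power of 2.

Ding et al. (2023) lift the restriction on $n$. They revisit an algorithm of Bar-Noy, Kipnis and Schieber (1993), which they call CECA, extend it to the 1-port model, and build a decentralized SGD method on it.

One property of recursive doubling is lost along the way. With $n=3$ and the weights omitted, agent $i$ of CECA computes $(u_i+u_{i-1})+u_{i-2}$. On the single-precision input $(2^{30},-2^{30},1)$, one agent obtains 1 and the other two obtain 0. The MPI standard requires an allreduce to return identical results everywhere. Data-parallel training relies on this, since replicas that apply different averaged gradients cease to be copies of one model.

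Rabenseifner and Träff (2004) obtain identical results in $\tau+1$ rounds for all $n$, and in $\tau$ rounds for special sizes. This leaves a natural question. *For which $n$ can the round optimality of CECA be combined with bitwise agreement, and what must be given up for the other $n$?* Table 1 summarizes the answer to the first part.

**Table 1.** Exact consensus with one vector per message. The last two rows concern $n$ that is not a power of 2.

| Algorithm | Model | Rounds | Bitwise | Size $n$ |
|---|---|---|---|---|
| Recursive doubling | 1-port | $\tau$ | yes | power of 2 |
| Folding (Thakur et al., 2005) | 1-port | $\tau+1$ | yes | arbitrary |
| Rabenseifner and Träff (2004) | 2-port | $\tau$ | yes | special, such as $3\cdot2^m$, $9\cdot 2^m$ |
| CECA-2P | 2-port | $\tau$ | no | arbitrary |
| CECA-1P | 1-port | $\tau$ | no | even |
| **This paper** | 2-port | $\tau$ | yes | iff $\rho\le\max\{4,2g\}$ |
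| **This paper** | 1-port | $\tau$ | yes | iff even and $\rho\le\max\{4,g\}$ |

### 1.1 Contributions

- We determine the round complexity of bitwise consensus for every $n$ in both models (Theorem 4.3). The algorithms use only additions. The lower bound allows unlimited memory and arbitrary local operations.
- We show that no constant message length removes the obstruction. For odd $n$, bitwise consensus in $\tau$ rounds of the 2-port model needs $\Theta(\log\rho)$ vectors per message (Theorems 3.5 and 4.5).
- We show that the disagreement cannot be confined to a few versions of the result. For odd $n$, a $\tau$-round algorithm with single-vector messages has at least $(\rho-1)/5$ different outputs. This is tight up to a constant when $N-n\ge2N^{2/3}$ and when $N-n$ is bounded (Theorems 3.5 and 4.6).

**Notes.** Schedules are fixed in advance, as in CECA. The lower bounds concern agreement obtained by evaluating the same expression. For floating-point summation this is also necessary for bitwise agreement (Lemma 2.1). Changing the number format so that addition becomes associative is outside the model. Our results concern the consensus primitive and do not affect the convergence theorem of DSGD-CECA.

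## 2 Preliminary and Related Work

### 2.1 Preliminary

**Problem.** Agent $i\in[n]$ holds $u_i\in\mathbb R^d$. An *expression* is built from the symbols $u_1,\dots,u_n$ and constants by arbitrary operations, such as rounded addition $\oplus$, rounded scaling, or quantization. Two expressions are the same if they differ only in the order of the operands of commutative operations.

An agent can form any expression from its input and the expressions it has received, but it cannot take a received expression apart. At the end, each agent outputs an expression that involves all $n$ inputs. The algorithm reaches *bitwise consensus* if all outputs are the same expression.

A *sum* of a set of inputs is an expression that uses only $\oplus$ and contains each of these inputs once. In a *summation algorithm*, every output is a sum of all inputs. The final division by $n$ is local, and we omit it.

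**Communication models.** In round $t=1,2,\dots$, agent $a$ receives a message from agent $\pi_t(a)$.

- **2-port model.** Each $\pi_t$ is a permutation of $[n]$.
- **1-port model.** Each $\pi_t$ is an involution, so agents communicate in pairs.

Empty messages and fixed points are allowed, which accounts for idle agents. An algorithm has *width* $w$ if every message carries at most $w$ expressions. The width is 1 unless stated otherwise, as in CECA.

**Floating-point arithmetic.** Equal expressions give equal results. The converse for sums is proved in Appendix A.

**Lemma 2.1.** *Let $\oplus$ be round-to-nearest addition in half, bfloat16, single or double precision. If two outputs of a summation algorithm are different expressions, they take the values 0 and 1 on some scalar input. If $d\ge n-1$, one vector input gives different values to all different output expressions.*

**Notations.** We write $\tau=\lceil\log_2n\rceil$ and $N=2^\tau$. Recursive doubling settles $n=N$, so we assume throughout that $n$ is not a power of 2. We put
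$$s=N-n,\qquad \rho=N/s>2,\qquad k=\lceil\log_2\rho\rceil\ge2,$$
and let $g$ be the largest power of 2 dividing $n$. A family of sets is *laminar* if any two members are nested or disjoint.

### 2.2 Related work

**Exact consensus in exact arithmetic.** For every $m$, the algorithm of Bar-Noy et al. (1993) gives each of $m$ agents a sum of all inputs in $\lceil\log_2m\rceil$ rounds of the 2-port model with width 1. Kolmakov and Zhang (2020) trade rounds against bandwidth for arbitrary sizes. Takezawa et al. (2023) reach exact consensus with doubly stochastic one-peer matrices in at most $2\log_2n+2$ rounds. None of these requires the agents to evaluate a common expression.

**Allreduce with identical results.** The closest work is Rabenseifner and Träff (2004), who require the same order and bracketing at every processor. Our three-agent exchange follows their treatment of the factor 3. Reduce-scatter followed by allgather gives identical results with optimal volume in $2\tau$ rounds (Träff, 2025). The only earlier round lower bounds we know are those for spreading information: $\tau$ in general, and $\tau+1$ for odd $n$ in the 1-port model (Knödel, 1975).

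**Reproducible summation.** Demmel and Nguyen (2015) make sums independent of order by changing the accumulator. Stelz (2022) fixes one global summation tree and communicates its nodes, an idea we use in Theorem 3.5. The cancellation test behind Lemma 2.1 is familiar, and Xie et al. (2024) use it to recover summation orders.

## 3 Round-Optimal Bitwise Consensus

All algorithms in this section are summation algorithms. The proofs are in Appendix B.

### 3.1 2-port bitwise consensus

**Auxiliary variables.** For $0\le t\le\tau$, let
$$b_t=\lceil n/2^t\rceil,\qquad h_t=\lceil n/2^{\tau-t}\rceil=b_{\tau-t}.$$
Then $b_{t+1}=\lceil b_t/2\rceil$ and $h_t=\lceil h_{t+1}/2\rceil$.

**Main idea.** A partial sum needs only $h_t$ copies after round $t$ to reach everyone by round $\tau$. We keep exactly that many. The agents released in this way carry copies of a partial sum that has no partner.

We say that the agents are in *state $t$* if:

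- $[n]$ is split into $b_t$ intervals, called blocks;
- each block has $h_t$ *holders*, numbered $1,\dots,h_t$, and all $b_th_t$ holders are distinct agents;
- each holder has a sum of its block.

The state is *uniform* if all holders of a block have the same expression. The initial configuration is a uniform state 0, and a uniform state $\tau$ is bitwise consensus.

**Main recursion.** A *merge round* passes from state $t$ to state $t+1$.

1. Pair up consecutive blocks. In each pair, the two holders numbered $c$ exchange their sums and add them. They become holders $2c-1$ and $2c$ of the merged block. If $2c>h_{t+1}$, the second agent only sends and is then released.
2. If a block is unpaired, its holder $c$ becomes holder $2c-1$. If $2c\le h_{t+1}$, it also sends a copy to a spare agent, which becomes holder $2c$.

The only issue is whether there are enough spare agents.

**Lemma 3.1 (Merging).** *A merge round is possible in the 2-port model if $b_{t+1}h_{t+1}\le n$, and in the 1-port model if $2b_{t+1}h_t\le n$. It preserves uniformity.*

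**Lemma 3.2 (Counting).** *Let $\epsilon\in\{0,1\}$, and let $t,t'\ge0$ satisfy $t+t'=\tau-\epsilon$. Then $2^\epsilon h_th_{t'}\le n$ in each of the following cases:*

*(a) $2^{k-1+\epsilon}$ divides $n$;*

*(b) $t\ge k+1$ and $t'\ge k$.*

Under (a), merge rounds do all the work. Otherwise, (b) leaves only the first and last few rounds to be handled separately.

**Theorem 3.3.** *If $\rho\le\max\{4,2g\}$, bitwise consensus is reached in $\tau$ rounds of the 2-port model.*

**Example.** For $n=28$, two rounds give seven blocks with four holders each. In round 3, six blocks merge into three, each of which needs only seven holders. The three released agents receive the seventh block in that same round. There are now four blocks with seven holders each, and two more rounds finish.

### 3.2 1-port bitwise consensus

In the 1-port model, an agent cannot send to one block while receiving from another. This costs one factor of 2 in the divisibility condition.

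**Theorem 3.4.** *If $n$ is even and $\rho\le\max\{4,g\}$, bitwise consensus is reached in $\tau$ rounds of the 1-port model.*

Both constructions add only adjacent intervals, so they also apply to non-commutative operations.

### 3.3 The remaining sizes

For the other sizes, we can keep $\tau$ rounds by relaxing either the width or the agreement.

**Theorem 3.5.** *Consider $\tau$ rounds of the 2-port model.*

*(a) For every $n$, bitwise consensus is reached with width at most $6\lceil\log_2\rho\rceil$.*

*(b) If $s\ge2N^{2/3}$, some algorithm of width 1 has fewer than $4\rho$ different outputs.*

## 4 Lower Bounds

**Challenges.** Counting the inputs that can reach an agent gives no obstruction where CECA succeeds. Moreover, an algorithm may store every message, use an input many times, and combine values in an order unrelated to their arrival. We first extract from the output a laminar family that constrains all messages. We then show that this family forces divisibility of $n$. The proofs are in Appendix C.

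### 4.1 Round complexity

**Clusters.** Fix an output expression $E$. For each distinct proper subexpression of $E$, choose as its parent one subexpression of which it is an operand. This gives a tree rooted at $E$ in which every input is a leaf.

The *cluster* $C(e)$ is the set of indices of the inputs at or below $e$ in this tree. If $e$ is not a subexpression of $E$, we set $C(e)=\emptyset$. Clusters form a laminar family.

Let $R_t(a)$ be the union of the clusters of the expressions that $a$ receives in round $t$. With width 1, it is a single cluster or empty. Put
$$K_t(a)=\{a\}\cup R_1(a)\cup\dots\cup R_t(a).$$
These sets depend on $E$. We also use the sets $V_0(a)=\{a\}$ and $V_t(a)=V_{t-1}(a)\cup V_{t-1}(\pi_t(a))$, which do not.

**Lemma 4.1.** *In a $\tau$-round algorithm of any width,*
$$R_t(a)\subseteq K_{t-1}(\pi_t(a)),\qquad K_t(a)\subseteq V_t(a),\qquad |V_t(a)|\le2^t.$$
*If $a$ outputs $E$, then $K_\tau(a)=[n]$ and $|R_t(a)|\ge2^{t-1}-s$ for every $t$.*

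**Lemma 4.2 (Divisibility).** *Let $j\ge2$ and $\rho>2^j$. If bitwise consensus is reached in $\tau$ rounds with width 1, then $2^j\mid n$. In the 1-port model, $2^{j+1}\mid n$.*

**Theorem 4.3 (Round complexity).** *The minimum number of rounds for bitwise consensus with width 1 is $\tau$ or $\tau+1$. It equals $\tau$*

- *in the 2-port model, if and only if $\rho\le\max\{4,2g\}$;*
- *in the 1-port model, if and only if $n$ is even and $\rho\le\max\{4,g\}$.*

*As $N\to\infty$, these conditions hold for fractions $7/12$ and $7/24$, respectively, of the sizes in $(N/2,N)$.*

**Remark 4.4.** Up to 32, the sizes that need the extra round in the 2-port model are $7,13,14,15,25,26,27,29,30,31$. The even sizes that need it in the 1-port model are $14,26,28,30$. For $n=100$, the optimum is 7 rounds with two ports and 8 with one. Bitwise agreement therefore separates the two models even on sizes where CECA-1P and CECA-2P are equally fast.

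### 4.2 The cost of avoiding the extra round

The next two bounds hold in both models.

**Theorem 4.5 (Width).** *If bitwise consensus is reached in $\tau$ rounds with width $w$, then*
$$w\ \ge\ \frac1{2g+1}\log_2\frac{\rho-1}{2g}.$$

**Theorem 4.6 (Number of results).** *A $\tau$-round algorithm of width 1 has at least $(\rho-1)/(6g-1)$ different output expressions.*

**Remark 4.7.** For odd $n$, both bounds match Theorem 3.5 up to constants. For $n=2^\tau-1$, a round-optimal algorithm needs width $\Theta(\log n)$ to reach bitwise consensus. With width 1 it has at least $n/5$ different outputs, so no algorithm improves on CECA by more than a factor of 5. For summation algorithms with $d\ge n-1$, Lemma 2.1 gives an input on which that many different floating-point vectors appear.

## 5 Conclusion

The optimal round count of CECA is compatible with bitwise agreement for exactly the sizes in Theorem 4.3. For all other sizes, one extra round is necessary and sufficient. Saving that round can cost logarithmically longer messages or linearly many different results. We have not determined the optimal dependence on large $g$ in Theorems 4.5 and 4.6, nor whether Theorem 3.5(b) extends to all $s$.

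## Appendix A. Floating-point sums

**Proof of Lemma 2.1.** A sum is a binary tree, determined by the leaf sets of its nodes. Given two different sums, one of them, say the first, has a node whose leaf set $C$ does not occur in the second.

In the second tree, take the lowest node whose leaf set contains $C$. Choose $a,b\in C$ below different children of this node, and choose $c\notin C$ below the node. In the first tree, $a$ meets $b$ before either meets $c$. In the second, $c$ meets one of them first.

Let $p$ be the precision and $H=2^{p+2}$, so that $(\pm H)\oplus1=\pm H$. Set $u_a=H$, $u_b=-H$, $u_c=1$, and all other inputs to 0. The first sum is 1 and the second is 0.

For the vector statement, use each new coordinate to separate two expressions that the earlier coordinates do not separate. The number of distinct output vectors increases each time, so $n-1$ coordinates suffice. ∎

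## Appendix B. Constructions

### B.1 Merge rounds

**Proof of Lemma 3.1.** Holder $c$ of a new block obtains its expression from the holders numbered $\lceil c/2\rceil$ of its one or two constituent blocks. Hence uniformity is preserved.

Spare agents are needed only when $b_t$ is odd, and then $h_{t+1}-h_t\le h_t$ of them are needed.

In the 2-port model, exclude the new holders of the merged blocks and the old holders of the unpaired block. This leaves
$$n-(b_{t+1}-1)h_{t+1}-h_t\ \ge\ h_{t+1}-h_t$$
agents, none of which receives another message in this round.

In the 1-port model, $b_t+1=2b_{t+1}$. Thus $n-b_th_t\ge h_t$ agents are not holders in state $t$, and all of them are idle. ∎

**Proof of Lemma 3.2.** Let $\alpha=n/N$, so $1/2<\alpha\le1-2^{-k}$. Put $p_t=h_t/2^t=\lceil\alpha2^t\rceil/2^t\le1$. We must show that $p_tp_{t'}\le\alpha$.

If $t'\ge k$, then $p_{t'}\le1-2^{-k}$. If also $p_t\le\alpha+2^{-k-1}$, then
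$$p_tp_{t'}\le\alpha(1+2^{-k})(1-2^{-k})<\alpha.\tag{1}$$
Since $p_t<\alpha+2^{-t}$, this proves (b).

For (a), assume $t\ge t'$ by symmetry. If $t'\le k-1$, then $\alpha2^t=n/2^{t'+\epsilon}$ is an integer, so $p_t=\alpha$ and we are done. Otherwise, either (b) applies or $t=t'=k$. In the last case, $\alpha2^{k+1}=n/2^{k-1+\epsilon}$ is an integer. Hence $p_k\le\alpha+2^{-k-1}$, and (1) applies. ∎

### B.2 Proofs of Theorems 3.3 and 3.4

Each of the following exchanges takes two rounds and gives $(A\oplus B)\oplus C$ to all participants.

- **Three agents (2-port).** The holders of $A,B,C$ pass these values around a directed triangle twice.
- **Four agents (1-port).** The holders of $A$ and $B$ exchange, while the holder of $C$ copies it to the fourth agent. Each holder of $A\oplus B$ then exchanges with a holder of $C$.
- **Six agents (1-port).** Let $A_1,A_2$ hold $A$, and similarly for $B$ and $C$. First match $A_1B_2$, $B_1C_2$, $C_1A_2$. Then match $A_1A_2$, $B_1B_2$, $C_1C_2$, and forward the values just received.

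**Proof of Theorem 3.3.** If $\rho\le2g$, then $2^{k-1}\mid n$. Lemma 3.2(a) with $\epsilon=0$ gives $b_th_t\le n$ for all $t$, so $\tau$ merge rounds suffice.

It remains to treat odd $n$ with $\rho\le4$. Here $k=2$, and $n\in\{3,5\}$ or $n\ge9$.

Let $n\ge9$, so that $\tau\ge4$ and $3\lceil n/4\rceil\le n$. Split $[n]$ into $b_2$ intervals of size 3 or 4. Run the three-agent exchange or recursive doubling in each. Since $h_2=3$, this gives a uniform state 2.

Lemma 3.2(b) gives $b_th_t\le n$ for $3\le t\le\tau-2$, so merge rounds lead to a uniform state $\tau-2$. It has three blocks with $h=\lceil n/4\rceil$ holders each. Group the holders by number, and attach the $n-3h\le h$ other agents to different groups. Finish with the three-agent and four-agent exchanges.

For $n=3$, use the three-agent exchange. For $n=5$, put $x=u_1\oplus u_2$ and $y=(u_3\oplus u_4)\oplus u_5$. After the following messages, every agent can form $x\oplus y$.

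| Round | Messages |
|---|---|
| 1 | $1\to2:u_1,\quad 2\to1:u_2,\quad 3\to5:u_3,\quad 4\to3:u_4,\quad 5\to4:u_5$ |
| 2 | $1\to5:x,\quad 3\to4:u_3,\quad 4\to1:u_4,\quad 5\to3:u_5$ |
| 3 | $1\to5:u_4,\quad 2\to3:x,\quad 3\to1:y,\quad 4\to2:y,\quad 5\to4:x$ |

∎

**Proof of Theorem 3.4.** If $\rho\le g$, then $2^k\mid n$. Lemma 3.2(a) with $\epsilon=1$ gives $2b_{t+1}h_t\le n$ for all $t<\tau$, so merge rounds suffice.

It remains to treat $n=2m$ with $m$ odd and $\rho\le4$. Here $k=2$, and $m\in\{3,5\}$ or $m\ge9$. In round 1, consecutive agents pair up, which gives $m$ sums with two holders each.

Let $m\ge9$, so that $\tau\ge5$. Split the $m$ sums into $b_3=\lceil m/4\rceil$ runs of length 3 or 4. Apply the six-agent exchange or recursive doubling to each run. Since $h_3\le6$, this gives a uniform state 3.

Lemma 3.2(b) gives $2b_{t+1}h_t\le n$ for $3\le t\le\tau-3$, so merge rounds lead to a uniform state $\tau-2$. It has three blocks with $h=(n+2)/4$ holders each, and $h-2$ other agents. Finish with $h-2$ four-agent exchanges and one six-agent exchange.

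For $m=3$, use the six-agent exchange. For $m=5$, call the pair sums $v_1,\dots,v_5$, and put $x=v_1\oplus v_2$ and $y=(v_3\oplus v_4)\oplus v_5$.

- In round 2, the four holders of $v_1,v_2$ obtain $x$. The other six run the first round of the six-agent exchange. Each of $\{v_3,v_4\}$, $\{v_4,v_5\}$, $\{v_5,v_3\}$ is now held by two agents.
- In round 3, the two agents with $\{v_3,v_4\}$ are matched with one agent of each other type. These four obtain $y$. The remaining two of the six receive $x$.
- In round 4, the four original holders of $x$ exchange with the four holders of $y$. The remaining two agents exchange $v_3$ and $v_4$.

Every agent can now form $x\oplus y$. ∎

### B.3 Proof of Theorem 3.5

**An interval algorithm.** We first show that $m$ agents reach bitwise consensus in $\kappa=\lceil\log_2m\rceil$ rounds with width $2\kappa$.

Fix the summation tree whose nodes are the nonempty intersections of $[m]$ with the dyadic intervals $(i2^r,(i+1)2^r]$. Use the dissemination pattern $\pi_t(a)=a-2^{t-1}\bmod m$ of Bruck et al. (1997), so that $V_t(a)$ is a cyclic interval and $V_\kappa(a)=[m]$.

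Agent $a$ stores and sends the sums of the maximal nodes contained in $V_t(a)$. It can maintain them, because a maximal node in the union of two sets is a disjoint union of nodes that are maximal in one of the two sets.

A proper cyclic interval has at most two boundaries in $[m]$, and at most $\kappa$ nodes straddle each boundary. The maximal nodes of the interval have distinct parents, each of which straddles a boundary. Hence the width is at most $2\kappa$.

**The construction.** Let $Q=2^k<2\rho$. If $Q^3>N$, then $\tau<3k$, and the interval algorithm proves (a). The hypothesis of (b) says that $8\rho^3\le N$, which implies $Q^3\le N$. We may therefore assume $Q^3\le N$ in both parts.

Put $b=\lceil n/Q\rceil$ and $r=bQ-n$. Then $r<Q\le b$ and $h_k\le Q-1$.

1. Split $[n]$ into $r$ intervals of size $Q-1$ and $b-r$ intervals of size $Q$. In $k$ rounds, give every agent a sum of its interval. This yields state $k$.
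2. Use merge rounds to reach state $\tau-k$, as Lemma 3.2(b) permits. There are now $h_k\le Q-1$ blocks with $b$ holders each.
3. Put the holders numbered $c$ into group $c$, in block order. Append the other agents, with empty operands, so that groups $1,\dots,r$ have size $Q-1$ and the rest have size $Q$. Sum within each group in $k$ rounds, skipping empty operands.

For (a), use the interval algorithm in steps 1 and 3. All states are uniform, and every group evaluates the same dyadic tree on the same block sums. The width is at most $2k$.

For (b), use recursive doubling on sets of size $Q$, and the algorithm of Bar-Noy et al. on sets of size $Q-1$. The list of expressions with which group $c$ starts depends only on $\lceil c/2^{\tau-2k}\rceil$, which takes at most $h_k\le Q-1$ values. So the groups of size $Q$ produce at most $Q-1$ different outputs.

Since $r<Q\le2^{\tau-2k}$, all groups of size $Q-1$ start with the same list. Together they produce at most $Q-1$ further outputs. The total is at most $2(Q-1)<4\rho$. ∎

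## Appendix C. Lower bounds

### C.1 Clusters

**Proof of Lemma 4.1.** We claim that $C(e)\subseteq K_t(a)$ whenever $a$ can form $e$ after round $t$. This is immediate for constants, for $u_a$, and for received expressions.

Suppose $a$ forms $e$ from $e_1,\dots,e_r$. Either $C(e)$ is empty, or the children of $e$ in the chosen tree are among $e_1,\dots,e_r$. Thus $C(e)\subseteq\bigcup_iC(e_i)$, and the claim follows by induction.

Applied to the sender, the claim gives the first inclusion. The second inclusion and the size bound follow by induction on $t$. If $a$ outputs $E$, the claim gives $K_\tau(a)=[n]$. The set $\{a\}$ and the sets $R_{t'}(a)$ with $t'\ne t$ have total size at most $N-2^{t-1}$. Hence $|R_t(a)|\ge2^{t-1}-s$. ∎

**Lemma C.1 (Splitting).** *Let $|X|>3M/2$. Let $\mathcal R$ be a nonempty laminar family of subsets of $X$ with $|R|\le M$ and $|X\setminus R|\le M$ for all $R\in\mathcal R$.*

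*(a) $\mathcal R$ is one chain, or two chains whose largest members are disjoint.*

*(b) There are disjoint sets $X',X''\subseteq X$, each of size at least $|X|-M$, such that for every $R\in\mathcal R$, one of them lies in $R$ and the other in $X\setminus R$.*

*Proof.* Every member has size at least $|X|-M>M/2$. So no member contains two disjoint members, and the members below a maximal member form a chain. There are at most two maximal members, since $3(|X|-M)>|X|$. This proves (a).

For (b), if there are two chains, take their smallest members. If there is one, take its smallest member and the complement in $X$ of its largest member. ∎

### C.2 Round complexity

In this subsection the width is 1 and all agents output $E$. A *team at time $t$* is a pair $(G,X)$, where $G$ is a nonempty set of agents and $X\subseteq K_t(a)$ for all $a\in G$.

**Lemma C.2.** *Let $(G,X)$ be a team at time $t\ge1$, and let $M=2^{t-1}$.*

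*(a) Let $(H,Y)$ be a team at time $t$ with $X\cap Y=\emptyset$ and $|X|+|Y|>3M$. Then $\pi_t(G)\cap H=\emptyset$.*

*(b) If $\pi_t(G)=G$ and $|X|>3M/2$, there are partitions $G=G'\sqcup G''$ and $X=X'\sqcup X''$ with $|G'|=|G''|$ such that $(G',X')$ and $(G'',X'')$ are teams at time $t-1$.*

*Proof.* (a) Suppose $a\in G$ and $b=\pi_t(a)\in H$. Since $|K_{t-1}(a)|\le M$, the set $R_t(a)\subseteq K_{t-1}(b)$ contains at least $|X|-M$ elements of $X$. Since $|R_t(b)|\le M$, the set $K_{t-1}(b)$ also contains at least $|Y|-M$ elements of $Y$. Hence $|K_{t-1}(b)|>M$, a contradiction.

(b) For $a\in G$, put $R(a)=R_t(a)\cap X$. Then
$$R(a)\subseteq K_{t-1}(\pi_t(a)),\qquad X\setminus R(a)\subseteq K_{t-1}(a).\tag{2}$$
So Lemma C.1 applies to the sets $R(a)$.

Let $b=\pi_t(a)$. By (2), $K_{t-1}(b)$ contains $R(a)\cup(X\setminus R(b))$, which has size $|X|-|R(b)\setminus R(a)|$. If $R(a)$ and $R(b)$ were nested, then $|R(b)\setminus R(a)|\le2M-|X|$. This would give $|K_{t-1}(b)|\ge2|X|-2M>M$.

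Therefore there are two chains, and $R(a)$ and $R(\pi_t(a))$ always lie in different ones. Let $A'$ and $A''$ be their largest members, and put
$$G'=\{a\in G:R(a)\subseteq A''\},\qquad G''=\{a\in G:R(a)\subseteq A'\}.$$
The permutation $\pi_t$ exchanges $G'$ and $G''$, so they have equal size. By (2), we may take $X'=A'$ and $X''=X\setminus A'$. ∎

**Proof of Lemma 4.2.** The hypothesis says that $1\le s<2^{\tau-j}$.

**Step I.** We show that for $i=0,\dots,j-1$ there are $2^i$ teams at time $\tau-i$ whose agent sets partition $[n]$ into equal parts and whose input sets partition $[n]$. For $i=0$, take $([n],[n])$.

Given such teams for some $i\le j-1$, put $M=2^{\tau-i-1}>s$. The *deficits* $\delta(X)=2M-|X|$ are nonnegative and sum to $s$. Any two of the teams therefore satisfy $|X|+|Y|\ge4M-s>3M$. By Lemma C.2(a), $\pi_{\tau-i}$ preserves each agent set.

If $i\le j-2$, then $M>2s$, so every team has $|X|\ge2M-s>3M/2$. Lemma C.2(b) halves all teams, which completes the induction.

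**Step II.** Now take $i=j-1$ and $M=2^{\tau-j}$. There are at least two teams, so some team $(G,X)$ has $\delta(X)\le s/2<M/2$. Its agent set is preserved, as shown in Step I. Lemma C.2(b) halves it into $(G',X')$ and $(G'',X'')$. Hence $|G'|=n/2^j$ is an integer.

**Step III.** In the 1-port model, consider round $t=\tau-j\ge1$. Since $|X''|\le M$, we have $|X'|\ge M-\delta(X)>M/2$. For $a\in G'$ and $b=\pi_t(a)$,
$$K_t(a)\cup K_t(b)\subseteq K_{t-1}(a)\cup K_{t-1}(b).$$
The right side has at most $M$ elements, and at most $M/2$ if $b=a$. This excludes three cases.

- If $b=a$, the left side contains $X'$, which has more than $M/2$ elements.
- If $b\in G''$, the left side contains $X$, which has more than $M$ elements.
- If $b$ belongs to another team $(H,Y)$ at time $t+1$, then $K_t(b)$ contains at least $|Y|-M=M-\delta(Y)$ elements of $Y$. The left side then has at least $2M-\delta(X)-\delta(Y)\ge2M-s>M$ elements.

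So $\pi_t$ restricts to a perfect matching of $G'$. Hence $n/2^j$ is even. ∎

**Proof of Theorem 4.3.** At least $\tau$ rounds are needed, because $|V_t(a)|\le2^t$. Standard folding uses $\tau+1$ rounds of the 1-port model. First, $n-N/2$ agents hand their inputs to distinct agents among the other $N/2$. Those $N/2$ agents run recursive doubling, and a final round returns the result.

Theorems 3.3 and 3.4 show that the stated conditions suffice for $\tau$ rounds.

For necessity in the 2-port model, suppose $\rho>\max\{4,2g\}$. Lemma 4.2 with $2^j=\max\{4,2g\}$ gives $2g\mid n$, which is false. In the 1-port model, $\rho>\max\{4,g\}$ gives the same contradiction with $2^j=\max\{4,g\}$. Finally, if $n$ is odd, the involution $\pi_\tau$ has a fixed point $a$, and $|V_\tau(a)|\le N/2<n$.

Asymptotically, half of the sizes in $(N/2,N)$ have $\rho\le4$. For each $k\ge3$, the sizes with $\lceil\log_2\rho\rceil=k$ form an interval of relative length $2^{1-k}$. They satisfy the 2-port condition exactly when $2^{k-1}\mid n$. The limiting fraction is therefore
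$$\frac12+\sum_{k\ge3}4^{1-k}=\frac7{12}.$$
The 1-port condition halves every term. ∎

### C.3 Width

The remaining proofs follow information backwards from the outputs. A *route of depth $i$* consists of a starting agent $o$ and one binary choice for each of the rounds $t=\tau,\tau-1,\dots,\tau-i+1$: stay at the current agent $a$, or move to $\pi_t(a)$.

For fixed choices, the map from $o$ to the endpoint is a permutation. Hence

> (∗) every agent is the endpoint of exactly $2^i$ routes of depth $i$.

Also, $V_\tau(o)$ is the union of the sets $V_{\tau-i}(a)$ over the endpoints $a$ of the routes from $o$.

From now on, define $j$ by $2^j=2g$, and let $M=2^{\tau-j}$. Note that $j\le\tau$ and $2^j\nmid n$.

**Proof of Theorem 4.5.** For each agent $a$, consider the message it sends in round $\tau-j+1$. Let $B(a)\subseteq V_{\tau-j}(a)$ be the union of those clusters of this message that have more than $s$ elements. Lemma 4.1 gives $|B(a)|\ge M-(w+1)s$.

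Fix $o$. The sets $V_{\tau-j}(a)$ at the ends of its $2^j$ routes cover $[n]$ and have total size at most $n+s$. So the sets of two different routes share at most $s$ elements. Two intersecting clusters are nested, and therefore the sets $B(a)$ of different routes are disjoint. The set $U_o$ of inputs that they miss satisfies
$$|U_o|\le2^j(w+1)s.$$

In the tree of $E$, start at the root and always descend to a child with a largest cluster. This path ends at some input $x$. If $x\notin U_o$ for all $o$, then exactly one route from each $o$ ends at an agent $a$ with $x\in B(a)$. By (∗), $n=2^j\,|\{a:x\in B(a)\}|$, which is impossible. So $x\in U_o$ for some $o$.

For this $o$, the set $[n]\setminus U_o$ is a disjoint union of at most $2^jw$ clusters, none of which contains $x$. Each of them branches off the path at some vertex. List them by that vertex, from the bottom up.

A cluster that branches off at $v$ is no larger than the cluster of the child of $v$ on the path. The latter is covered by $U_o$ and clusters earlier in the list. Thus, starting from $|U_o|$, each cluster in the list at most doubles the running total. It follows that
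$$n\le2g(w+1)s\cdot2^{2gw}\le2gs\cdot2^{(2g+1)w}.$$
Since $n/s=\rho-1$, the theorem follows. ∎

### C.4 Number of results

**Proof of Theorem 4.6.** Let $D$ be the number of different output expressions. The bound is trivial if $\rho\le6g$, so assume $\rho>6g$. Then $M>3s$.

**Step I: loads.** We give each route from $o$ a *load*, using the clusters of the expression that $o$ outputs. The route of depth 0 has load $[n]$. If a route stands at $a$ with load $L$, then moving in round $t$ gives the load $L\cap R_t(a)$, and staying gives $L\setminus R_t(a)$.

The loads of the routes of depth $i$ from $o$ partition $[n]$. By Lemma 4.1 and induction, such a route with endpoint $a$ has its load in $K_{\tau-i}(a)\subseteq V_{\tau-i}(a)$.

**Step II: cores.** Fix an output expression $E$. We claim that for each $i\le j$ there are $2^i$ disjoint sets, called *cores*, with two properties:

- each core has at least $2^{\tau-i}-s$ elements;
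- for every agent $o$ that outputs $E$, each of its $2^i$ loads of depth $i$ contains exactly one core.

For $i=0$, the core is $[n]$. Let $X$ be a core of depth $i<j$, and put $M'=2^{\tau-i-1}\ge M$. Then $|X|\ge2M'-s>3M'/2$.

Consider the routes of depth $i$ that start at agents with output $E$ and whose loads contain $X$. Over their endpoints $a$, the sets $R_{\tau-i}(a)\cap X$ form a laminar family. These sets and their complements in $X$ lie in loads of depth $i+1$, so they have size at most $M'$. Lemma C.1(b) gives two disjoint subsets of $X$, each of size at least $M'-s$, that every such route separates at its next step. Taking them as the new cores proves the claim.

**Step III: exceptional inputs.** We now use only routes and cores of depth $j$. The cores of one expression miss at most $n-2^j(M-s)=(2^j-1)s$ inputs. Let $Z_1$ be the set of inputs missed for at least one output expression. Then $|Z_1|\le(2^j-1)sD$.

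Form a graph on the at most $2^jD$ cores, joining two cores if they belong to routes with the same endpoint $a$. Adjacent cores have at least $M-s$ elements each and lie in $V_{\tau-j}(a)$, which has at most $M$. Their symmetric difference therefore has at most $2s$ elements. Let $Z_2$ be the union of the symmetric differences along the edges of a spanning forest. Then $|Z_2|\le2^{j+1}sD$.

**Step IV: divisibility.** Suppose some input $x$ lies outside $Z_1\cup Z_2$. Since $x\notin Z_1$, the load of a route contains $x$ if and only if its core does. Since $x\notin Z_2$, either all cores in a connected component contain $x$ or none does.

Hence, for every agent, either all $2^j$ routes ending there carry $x$ or none does. But exactly one route from each starting agent carries $x$, which makes $n$ routes in total. This gives $2^j\mid n$, a contradiction.

Therefore
$$n\le|Z_1|+|Z_2|\le(3\cdot2^j-1)sD=(6g-1)sD.$$
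Dividing by $(6g-1)s$ gives $D\ge(\rho-1)/(6g-1)$. ∎
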